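# Limiting Behavior of Power-Expected-Posterior Bayes Factors in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Summary:** Power-expected-posterior (PEP) priors give consistent variable selection in the Gaussian linear model, where their Bayes factors agree asymptotically with BIC. For other responses the evidence has come from simulation. We determine exactly when the PEP prior is consistent in exponential family regression with canonical link, flat baseline prior and log-concave carrier density $h$. It is consistent if and only if $-\log h(y)$ grows faster than $|y|^{4/3}/(\log|y|)^{1/3}$. It is therefore consistent for binomial responses, with twice the BIC penalty, and inconsistent for Poisson, gamma and negative binomial responses. In Poisson regression the log Bayes factor in favor of an inactive covariate can grow like $n/\log^4 n$. We also settle, for binomial and Poisson regression, the consistency of the two PEP variants designed for generalized linear models. The concentrated-reference prior is consistent for both responses, and the diffuse-reference prior only for the binomial.

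## 1. Introduction

The expected-posterior prior of Pérez and Berger (2002) makes Bayes factors available when the baseline priors are improper. Under each model, the baseline posterior given an imaginary sample $y^*$ is averaged over a common predictive measure, usually that of the constant model $M_0$. Fouskakis, Ntzoufras and Draper (2015) gave the imaginary sample the size $n$ and the design of the real one. To compensate, they raised its likelihood to the power $1/\delta$ and renormalized it. The resulting *power-expected-posterior* (PEP) prior draws on the power prior of Ibrahim and Chen (2000), and the default $\delta=n$ is meant to leave one unit of information (Kass and Wasserman, 1995). Fouskakis and Ntzoufras (2016) showed that in the Gaussian linear model its Bayes factors behave like BIC (Schwarz, 1978) and are consistent.

Fouskakis, Ntzoufras and Perrakis (2018) carried the method to generalized linear models. They observed that, when the mean of an exponential sample is tested, the PEP prior collapses onto the null value as the imaginary sample grows. They proposed two variants based on the unnormalized power likelihood, the *concentrated-reference* (CR-PEP) and *diffuse-reference* (DR-PEP) priors, and supported their consistency by binomial and Poisson simulations. Proofs were given for Gaussian responses (Fouskakis, Ntzoufras and Perrakis, 2020). Porwal and Rodríguez (2021) proved consistency in logistic regression for a different prior, which replaces the imaginary likelihood by a Gaussian approximation. To our knowledge, the consistency of the PEP, CR-PEP and DR-PEP priors has not been decided in any non-Gaussian regression model.

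We consider independent responses with densities

$$
f(y_i\mid\theta_i)=h(y_i)\exp\{\theta_iy_i-b(\theta_i)\},\qquad \theta_i=x_i^T\beta\in\Theta, \tag{1}
$$

with respect to $\nu$, which is Lebesgue measure on $\mathbb R$ or counting measure on $\mathbb Z$. The function $h$ is log-concave, upper semicontinuous and not supported on a single point. The natural parameter space $\Theta$ is then an open interval. This covers the binomial and Poisson families, the normal family with known variance, and the gamma and negative binomial families with known shape at least one.

The rows $x_i\in\mathbb R^{p+1}$ are nonrandom, with first coordinate one and $p$ fixed. Their empirical distribution converges weakly to a law $Q$ whose support is compact and contains every $x_i$, and $E_Q(xx^T)$ is nonsingular. A model $M_\ell$ consists of the intercept and a subset of the covariates. We identify it with the corresponding coordinate subspace, of dimension $d_\ell$. The true parameter is $\beta^\circ$, and $M_T$ is the smallest model containing it. A prior is *consistent* for the family (1) if, for every such design and every $\beta^\circ$, the Bayes factors $BF_{\ell T}$ with $\ell\ne T$ tend to zero in probability.

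With the flat baseline prior, the normalized power likelihood and its marginal are

$$
f_\delta(y^*\mid\beta)=\prod_{i=1}^n\frac{f(y_i^*\mid\theta_i)^{1/\delta}}{\int f(y\mid\theta_i)^{1/\delta}\,d\nu(y)},\qquad m_\ell^N(y^*)=\int_{M_\ell}f_\delta(y^*\mid\beta)\,d\beta, \tag{2}
$$

and the PEP prior is

$$
\pi_\ell^{PEP}(\beta)=\int f_\delta(y^*\mid\beta)\,\frac{m_0^N(y^*)}{m_\ell^N(y^*)}\,d\nu^n(y^*). \tag{3}
$$

Here and below, an imaginary sample with an improper posterior contributes zero. We allow any sequence $\delta\to\infty$ with $\log\delta=O(\log n)$.

Our main result, Theorem 2, is that with $\delta=n$ the PEP prior is consistent if and only if

$$
\frac{-\log h(y)}{|y|^{4/3}(\log|y|)^{-1/3}}\longrightarrow\infty\qquad\text{as }|y|\to\infty, \tag{4}
$$

where $-\log 0=\infty$. The reason is that the information $v$ in one imaginary observation is set by the tails of $h$, and need not be of order $1/n$. The prior shrinks the fit by an amount of order $v$. Outside the Gaussian family, this shrinkage can point out of the true model. An inactive covariate then gains an amount of order $nv^2$ and pays a penalty $\log(1/v)$. Theorem 1 gives the expansion, and Theorem 3 treats the CR-PEP and DR-PEP priors.

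## 2. The conditional PEP prior distribution

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. Inequalities are asserted for all large $n$, and $\asymp$ means equality up to such constants. We write $\bar x_n$ and $V_n$ for the mean and covariance matrix of the rows, $\bar x$ and $V$ for their limits, and $\mathbf e_0=(1,0,\dots,0)^T$.

Put $z_i=y_i^*/\delta$, $S=\sum_i x_iz_i$ and

$$
\kappa(\theta)=\log\int\{h(y)e^{\theta y}\}^{1/\delta}\,d\nu(y),\qquad K(\beta)=\sum_{i=1}^n\kappa(\theta_i).
$$

A positive power of a log-concave function is integrable exactly when the function is, so $\kappa$ is finite exactly on $\Theta$. We have

$$
f_\delta(y^*\mid\beta)=\exp\{\beta^TS-K(\beta)\}\prod_i h(y_i^*)^{1/\delta}. \tag{5}
$$

Expectation under (5) is denoted by $E_\beta$. Fix $\theta_*\in\Theta$, taking $\theta_*=0$ when $\Theta=\mathbb R$, and let

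$$
v=\kappa''(\theta_*).
$$

**The information in an imaginary observation.** Let $F$ be an integrable, nondegenerate log-concave function on $\mathbb R$ or $\mathbb Z$ with maximum $F(\hat y)=1$. Let $w=\sup\{|y-\hat y|:F(y)\ge 1/e\}$, and let $Y$ have density proportional to $F$ and variance $\sigma^2$. Then, with constants independent of $F$,

$$
E|Y-\hat y|^k\le C_k(w+1)^k,\qquad \sigma\asymp w\ \text{ if } w>0,\qquad E|Y-EY|^3\le C\sigma^2\max(\sigma,1). \tag{6}
$$

To see this, suppose first that $w>0$. Then $F\ge1/e$ on an interval of length $w$, and $F(y)\le e^{-|y-\hat y|/(2w)}$ for $|y-\hat y|\ge2w$. Hence the total mass is of order $w$ and $E|Y-\hat y|^k\le C_kw^k$. The law of $Y$ dominates a fixed multiple of the uniform law on that interval, so $\sigma\ge cw$. The case $w=0$ occurs only on $\mathbb Z$. There, with $\phi=F(\hat y-1)+F(\hat y+1)$, we have $F(\hat y\pm j)\le\phi e^{1-j}$ for $j\ge1$. Thus $E|Y-\hat y|^k\le C_k\phi$ and $\sigma^2\ge c\phi$. This proves (6).

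We apply (6) to $F=\{f(\cdot\mid\theta)/f(\hat y_\theta\mid\theta)\}^{1/\delta}$, where $\hat y_\theta$ is a mode. Its width is

$$
w_\delta(\theta)=\sup\{|y-\hat y_\theta|:f(y\mid\theta)\ge e^{-\delta}f(\hat y_\theta\mid\theta)\},
$$

and concavity gives $w_\delta\le\delta(w_1+1)$. Therefore

$$
v\asymp\{w_\delta(\theta_*)/\delta\}^2,\qquad c\delta^{-2}\le v\le C. \tag{7}
$$

If $\Theta=\mathbb R$, then $\log h(y)/|y|\to-\infty$, so $w_\delta=o(\delta)$ and $v\to0$. If $\Theta\ne\mathbb R$, one tail of $\log f(\cdot\mid\theta_*)$ is asymptotically linear, so $w_\delta\asymp\delta$ and $v\asymp1$.

Let $\tau(\theta)=\max\{\kappa''(\theta)^{1/2},1/\delta\}$. The last part of (6) says that $|\kappa'''|\le C\tau\kappa''$. This is a version, valid also on $\mathbb Z$, of the self-concordance of log-Laplace transforms used by Bubeck and Eldan (2015). It gives $|\tau'|\le C\kappa''\le C\tau^2$ almost everywhere, and hence

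$$
\left|\frac1{\tau(\theta)}-\frac1{\tau(\theta')}\right|\le C|\theta-\theta'|,\qquad |\tau(\theta)-\tau(\theta')|\le C|\kappa'(\theta)-\kappa'(\theta')|. \tag{8}
$$

By (7) and (8), $\tau\le C\sqrt v$ within distance $c/\sqrt v$ of $\theta_*$. Since $|(\log\kappa'')'|\le C\tau$,

$$
\kappa''(\theta)=v\{1+O(|\theta-\theta_*|\sqrt v)\}\qquad\text{for }|\theta-\theta_*|\le c/\sqrt v. \tag{9}
$$

**The conditional prior.** Writing $m_0^N$ as an integral over the intercept $\alpha$ of the reference model, we obtain $\pi_\ell^{PEP}(\beta)=\int\pi_\ell^{PEP}(\beta\mid\alpha)\,d\alpha$, where

$$
\pi_\ell^{PEP}(\beta\mid\alpha)=\int\frac{f_\delta(y^*\mid\beta)f_\delta(y^*\mid\alpha\mathbf e_0)}{m_\ell^N(y^*)}\,d\nu^n(y^*).
$$

Let $\omega=(\beta+\alpha\mathbf e_0)/2$ and $D(\alpha,\beta)=K(\beta)+K(\alpha\mathbf e_0)-2K(\omega)$. By (5), the numerator equals $e^{-D}f_\delta(y^*\mid\omega)^2$. Thus

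$$
\pi_\ell^{PEP}(\beta\mid\alpha)=e^{-D(\alpha,\beta)}J_\ell(\omega),\qquad J_\ell(\omega)=E_\omega\left\{\frac{f_\delta(y^*\mid\omega)}{m_\ell^N(y^*)}\right\}. \tag{10}
$$

Hart and Rinott (2022) use this reduction to a midpoint for expected posterior densities in a fixed exponential family. Its value here is that $D$ does not depend on the model.

We claim that, for any sequence $\eta\to0$,

$$
J_\ell(\omega)\asymp(nv)^{d_\ell/2}\quad\text{uniformly over }\omega\in M_\ell\text{ with }\max_i|x_i^T\omega-\theta_*|\le\eta/\sqrt v. \tag{11}
$$

Put $U=\{S-\nabla K(\omega)\}/\sqrt{nv}$ and substitute $\beta=\omega+t/\sqrt{nv}$ in (2). This gives

$$
\frac{m_\ell^N(y^*)}{f_\delta(y^*\mid\omega)}=(nv)^{-d_\ell/2}\int_{M_\ell}e^{t^TU-B(t)}\,dt,
$$

where $B(t)=K(\beta)-K(\omega)-(\beta-\omega)^T\nabla K(\omega)$ is convex, and infinite outside the parameter space. By (9), $B(t)\asymp|t|^2$ for $|t|\le c\sqrt n$. The integral over $|t|\le1$ is at least $c$ for every $U$, because $e^a+e^{-a}\ge2$. This proves the upper bound in (11). Next, $E_\omega|U|^2\le C$, so $|U|\le C$ with probability at least $1/2$. On this event the whole integral is at most $C$, since convexity gives $B(t)\ge c|t|\min(|t|,\sqrt n)$. This proves the lower bound.

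**A global bound.** For the rest of this section let $\Theta=\mathbb R$. Write $\beta=(\alpha,\gamma)$ for the intercept and slopes in $M_\ell$, and put $F(\alpha,\gamma)=f_\delta(y^*\mid\beta)$. Log-concavity at the midpoint of $(\alpha,0)$ and $(\alpha_1,\gamma)$ gives, for any $\alpha_1$,

$$
m_\ell^N(y^*)\ge2^{-d_\ell}\int F(\alpha,0)^{1/2}\,d\alpha\int F(\alpha_1,\gamma)^{1/2}\,d\gamma.
$$

Suppose $m_\ell^N(y^*)<\infty$. Then $F(\cdot,0)^{1/2}$ is integrable, so it has a maximizer $\hat\alpha$, with $\kappa'(\hat\alpha)=\bar z=n^{-1}\sum_i z_i$. Taking $\alpha_1=\hat\alpha$ and using $F(\alpha,0)^{1/2}\ge F(\alpha,0)/F(\hat\alpha,0)^{1/2}$, we find

$$
\frac{m_\ell^N(y^*)}{m_0^N(y^*)}\ge2^{-d_\ell}\int\left\{\frac{F(\hat\alpha,\gamma)}{F(\hat\alpha,0)}\right\}^{1/2}d\gamma.
$$

By (8), on the ball $|\gamma|\le\{\sqrt n\,\tau(\hat\alpha)\}^{-1}$ the logarithm of the integrand is a linear function of $\gamma$ plus $O(1)$. By symmetry, the integral is at least $c$ times the volume of this ball. Also $|\kappa'(0)|\le C$ by (6), so $\tau(\hat\alpha)\le C(1+|\bar z|)$ by (8). Hence, for every $y^*$,

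$$
m_0^N(y^*)/m_\ell^N(y^*)\le C\{\sqrt n\,(1+|\bar z|)\}^p. \tag{12}
$$

Fix $y_0$ with $h(y_0)>0$, and let $W(\theta)=1+\sup\{|y-y_0|:f(y\mid\theta)\ge f(y_0\mid\theta)/e\}$. Then $|\hat y_\theta-y_0|\le W(\theta)$ and $w_1(\theta)\le2W(\theta)$. From (6) and $w_\delta\le\delta(w_1+1)$ we obtain

$$
E_\beta(1+|\bar z|)^k\le C_k\max_iW(\theta_i)^k. \tag{13}
$$

The set defining $W$ is an interval containing $y_0$, of measure at most $e/f(y_0\mid\theta)$. Thus $\log W(\theta)\le b(\theta)+C(1+|\theta|)$. If $-\log h(y)\ge c|y|\log|y|$ for large $|y|$, this interval lies within $|y|\le Ce^{C|\theta|}$, so $\log W(\theta)\le C(1+|\theta|)$. We therefore introduce the following condition.

**(E)** $\Theta=\mathbb R$, and either $\liminf_{|y|\to\infty}\{-\log h(y)\}/(|y|\log|y|)>0$ or $Q$ has finite support.

The normal, binomial and Poisson families satisfy (E) for every design. With $\theta_i^\circ=x_i^T\beta^\circ$, define the average Kullback–Leibler divergence

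$$
A(u)=\frac1n\sum_{i=1}^n\{b(\theta_i^\circ+x_i^Tu)-b(\theta_i^\circ)-b'(\theta_i^\circ)x_i^Tu\}.
$$

Its summands are nonnegative, and each is at most $CA(u)$ when $Q$ has finite support. Under either alternative in (E), it follows from (3), (12) and (13) that

$$
\log\pi_\ell^{PEP}(\beta^\circ+u)\le C\{\log n+|u|+A(u)\}\qquad\text{whenever }\beta^\circ+u\in M_\ell. \tag{14}
$$

**The prior on bounded sets.** Let $\beta$ range over a fixed bounded set, and put

$$
\eta=v^{1/8}+n^{-1/4},\qquad R=\eta/\sqrt v,\qquad G(\beta)=\int_{-R}^Re^{-D(\alpha,\beta)}\,d\alpha.
$$

Then $\eta\to0$, $R\to\infty$, $(nv)^{-1/2}=o(R)$ and $nv+\log n=o(n\eta^2)$. Write $\bar\theta=\bar x_n^T\beta$ and $s^2=\beta^TV_n\beta$. For $|\alpha|\le R$, (9) gives

$$
D=\frac{nv}4\{1+O(\eta)\}\{(\alpha-\bar\theta)^2+s^2\},\qquad \nabla_\beta D=\frac{nv}2\{V_n\beta+O(|\alpha-\bar\theta|+\eta s)\}.
$$

Integrating over $|\alpha-\bar\theta|\le(nv)^{-1/2}$, we get

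$$
G(\beta)\ge c(nv)^{-1/2}\exp\{-(1+C\eta)nvs^2/4\}\ge\exp\{-C(nv+\log n)\}. \tag{15}
$$

The probability density $e^{-D}/G$ on $[-R,R]$ is therefore at most

$$
C\sqrt{nv}\,\exp\{-nv(\alpha-\bar\theta)^2/8+C\eta nvs^2\}.
$$

Under this density, $|\alpha-\bar\theta|$ has mean at most $C\{\sqrt\eta\,s+(nv)^{-1/2}\}$. Averaging $\nabla_\beta D$ yields

$$
\nabla\log G(\beta)=-\frac{nv}2\{V_n\beta+O(\sqrt\eta\,s)\}+O(\sqrt{nv}). \tag{16}
$$

The values $|\alpha|>R$ contribute $E_\beta\{(m_0^N/m_\ell^N)\,P(|\alpha|>R\mid y^*)\}$ to the prior, where $P$ is the baseline posterior under $M_0$. For $t=\pm R/16$, (9) gives $\log E_\beta\exp[tn\{\bar z-\kappa'(0)\}]\le nvt^2$. Hence the event $|\bar z-\kappa'(0)|\le vR/8$ fails with probability at most $2e^{-n\eta^2/256}$.

On this event, the negative log posterior $n\{\kappa(\alpha)-\alpha\bar z\}$ has slope at least $nvR/4$ for $\alpha\ge R/2$, and at most $-nvR/4$ for $\alpha\le-R/2$. A shift by $R/2$ then gives $P(|\alpha|>R\mid y^*)\le e^{-n\eta^2/8}$. By the Cauchy–Schwarz inequality, (12) and (13), the contribution of $|\alpha|>R$ is at most $n^Ce^{-cn\eta^2}$. By (7) and (15), this is negligible compared with $(nv)^{d_\ell/2}G(\beta)$. Consequently (10) and (11) give

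$$
\pi_\ell^{PEP}(\beta)\asymp(nv)^{d_\ell/2}G(\beta)\qquad\text{on bounded subsets of }M_\ell. \tag{17}
$$

Finally, we integrate (16) from $\beta^\circ$ to $\beta^\circ+u$. If $\gamma^\circ$ denotes the true slopes, then for $|u|\le1$

$$
\log\frac{G(\beta^\circ+u)}{G(\beta^\circ)}=-\frac{nv}2u^TV\beta^\circ+o(nv|\gamma^\circ||u|)+O(nv|u|^2+\sqrt{nv}\,|u|).
$$

Since $v\to0$, we have proved the following.

**Lemma 1.** *Let $\Theta=\mathbb R$ and $M_\ell\supseteq M_T$. Put $\lambda_n=v/2$ if $M_T\ne M_0$, and $\lambda_n=0$ otherwise. Uniformly over $u\in M_\ell$ with $|u|\le1$,*

$$
\log\pi_\ell^{PEP}(\beta^\circ+u)=\log G(\beta^\circ)+\frac{d_\ell}2\log(nv)-n\lambda_nu^TV\beta^\circ+o(n|u|^2+n\lambda_n^2)+O(1).
$$

## 3. The PEP Bayes factor

The log likelihood $L$ of the observed data satisfies

$$
L(\beta^\circ+u)-L(\beta^\circ)=\sqrt n\,\xi^Tu-nA(u),\qquad \xi=n^{-1/2}\sum_ix_i\{y_i-b'(\theta_i^\circ)\}. \tag{18}
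$$

In all the cases below the $\theta_i^\circ$ stay in a compact subset of $\Theta$, so $\xi=O_P(1)$. Let $I=E_Q\{b''(x^T\beta^\circ)xx^T\}$. Then $A(u)=\frac12u^TIu+o(|u|^2)$ as $u\to0$ and $n\to\infty$. By convexity, $A(u)\ge c|u|\min(|u|,1)$ for all $u$.

For $g\in\mathbb R^{p+1}$ and $M_\ell\supseteq M_T$, define

$$
\Delta_\ell(g)=g_\ell^TI_\ell^{-1}g_\ell-g_T^TI_T^{-1}g_T,
$$

where $g_\ell$ and $I_\ell$ are the restrictions of $g$ and $I$ to $M_\ell$. The first term is the maximum of $2g^Tu-u^TIu$ over $M_\ell$. Thus $\Delta_\ell(g)\ge0$, and it is largest exactly for the models that contain $I^{-1}g$.

**A Laplace approximation.** We derive one expansion that serves all three priors. Let $\Theta=\mathbb R$, and let $\pi_\ell$ be prior densities depending on $n$. Suppose there are a vector $g$ and nonrandom sequences $a_n$, $\psi_n=o(n)$, $0\le\lambda_n\to0$ and $1\le\rho_n=o(n)$, none depending on $\ell$, with the following two properties.

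**(a)** For some $\zeta_n\to0$, every $\ell$ and all $\beta^\circ+u\in M_\ell$,

$$
\log\pi_\ell(\beta^\circ+u)\le a_n+n\zeta_n\{1+|u|+A(u)\}.
$$

**(b)** For $M_\ell\supseteq M_T$, uniformly over $u\in M_\ell$ with $|u|\le1$,

$$
\log\pi_\ell(\beta^\circ+u)=a_n+\tfrac12d_\ell\psi_n+n\lambda_ng^Tu+o(n|u|^2+n\lambda_n^2)+O(\rho_n).
$$

Divide every marginal likelihood by $\exp\{L(\beta^\circ)+a_n\}$, and work on an event $|\xi|\le C$ of arbitrarily high probability. Choose $r_n\to0$ so slowly that

$$
|\zeta_n|+\lambda_n+n^{-1/2}+(|\psi_n|+\rho_n)/n=o(r_n^2).
$$

For $|u|\ge r_n$, (18) and (a) bound the integrand by $e^{-cnr_n|u|}$. This region therefore contributes at most $e^{-cnr_n^2}$. If $M_\ell\not\supseteq M_T$, then $|u|\ge c$ throughout the model, and the same argument bounds the whole integral by $e^{-cn}$.

Now let $M_\ell\supseteq M_T$ and $|u|\le r_n$. With $t=\sqrt n\,u$, the logarithm of the integrand is

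$$
\tfrac12d_\ell\psi_n+(\xi+\sqrt n\lambda_ng)^Tt-\tfrac12t^TIt+o(|t|^2+n\lambda_n^2)+O(\rho_n).
$$

The integrand lies between two Gaussian kernels with precision matrices $I_\ell+o(1)$. Their centers are of size $O(1+\sqrt n\lambda_n)=o(\sqrt n\,r_n)$, so the ball contains almost all of their mass. The logarithm of the integral over $|u|\le r_n$ is therefore

$$
\tfrac12d_\ell(\psi_n-\log n)+\tfrac12n\lambda_n^2\{g_\ell^TI_\ell^{-1}g_\ell+o(1)\}+O(\rho_n+\sqrt n\lambda_n).
$$

This is at least $-o(nr_n^2)$, so the outer region is negligible. Subtracting the expression for $M_T$ gives the next lemma.

**Lemma 2.** *Assume (a) and (b). If $M_\ell\not\supseteq M_T$, then $BF_{\ell T}\le e^{-cn}$ with probability tending to one. If $M_\ell\supseteq M_T$, then*

$$
2\log BF_{\ell T}=n\lambda_n^2\{\Delta_\ell(g)+o(1)\}-(d_\ell-d_T)(\log n-\psi_n)+O_P(\rho_n+\sqrt n\lambda_n).
$$

For the PEP prior, Lemma 1 is property (b) with $a_n=\log G(\beta^\circ)$, $\psi_n=\log(nv)$, $g=-V\beta^\circ$ and $\rho_n=1$. Property (a) follows from (14), because $a_n\ge-o(n)$ by (15). Since $\Delta_\ell(-g)=\Delta_\ell(g)$, we obtain the limiting form of the Bayes factor.

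**Theorem 1.** *Assume (E). If $M_\ell\not\supseteq M_T$, then $BF_{\ell T}^{PEP}\le e^{-cn}$ with probability tending to one. If $M_\ell\supseteq M_T$, then*

$$
2\log BF_{\ell T}^{PEP}=\frac{nv^2}4\{\Delta_\ell(V\beta^\circ)+o(1)\}-(d_\ell-d_T)\log\frac1v+O_P(1+\sqrt n\,v). \tag{19}
$$

*When $M_T=M_0$, the right-hand side can be replaced by $-(d_\ell-1)\log(1/v)+O_P(1)$.*

**Families with $\Theta\ne\mathbb R$.** Let the constant model be true, and take $\theta_*$ to be the true intercept. Here $v\asymp1$. For $|u|\le n^{-1/2}$ and $|\alpha-\theta_*|\le n^{-1/2}$, (9) gives $D(\alpha,\beta^\circ+u)\le C$. By (10) and (11),

$$
\pi_\ell^{PEP}(\beta^\circ+u)\ge cn^{(d_\ell-1)/2}\qquad\text{for }u\in M_\ell,\ |u|\le n^{-1/2}.
$$

By (18), the marginal likelihood of $M_\ell$ is then at least $cn^{-1/2}e^{L(\beta^\circ)}$. On the other hand, (3) gives $\pi_0^{PEP}\le1$, so the marginal likelihood of $M_0$ is at most $O_P(1)\,n^{-1/2}e^{L(\beta^\circ)}$. Hence

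$$
1/BF_{\ell0}^{PEP}=O_P(1)\qquad\text{for every design and every }\ell, \tag{20}
$$

and the prior is inconsistent. Condition (4) also fails for these families.

**The critical tail.** Now let $\Theta=\mathbb R$ and $\delta=n$. By (7), $nv^2\asymp w_n^4/n^3$, where $w_n=w_n(0)$. The function $\varphi(t)=t^{4/3}(\log t)^{-1/3}$ satisfies

$$
\varphi(an^{3/4}\log^{1/4}n)\sim(4/3)^{1/3}a^{4/3}n\qquad\text{for each }a>0.
$$

Thus (4) implies $w_n=o(n^{3/4}\log^{1/4}n)$. If (4) fails, then $-\log h(y_k)\le C\varphi(|y_k|)$ along a sequence with $|y_k|\to\infty$. Taking $n=\lceil2C\varphi(|y_k|)\rceil$ gives $w_n\ge|y_k-\hat y_0|\ge cn^{3/4}\log^{1/4}n$. We conclude that

$$
(4)\iff nv^2=o(\log n). \tag{21}
$$

Suppose (4) holds. Then (E) holds for every design, and $\log(1/v)\ge\frac13\log n$ for large $n$. Theorem 1 gives consistency.

Suppose (4) fails. Then $nv^2\ge c_0\log n$ along a subsequence, where $c_0>0$ depends only on $h$. Along this subsequence, eventually $\log(1/v)\le\frac12\log n\le nv^2/(2c_0)$. By (19), it suffices to find a finitely supported design with $\Delta_\ell(V\beta^\circ)>2/c_0$.

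Let $x=(1,\vartheta,\vartheta^2)^T$, with $\vartheta$ cycling through three distinct values $\vartheta_1,\vartheta_2,\vartheta_3$. Let $\beta^\circ=(0,1,0)^T$, and let $M_\ell$ be the full model. If $g=E_Q\{x\,b''(\vartheta)r(\vartheta)\}$, then $g_\ell^TI_\ell^{-1}g_\ell$ is the squared norm of the projection of $r$ onto the model in $L^2(b''Q)$. Choose $\chi\ne0$ with $\sum_j\chi_j=\sum_j\chi_j\vartheta_j=0$. The orthogonal complement of $M_T$ is spanned by the function with values $\chi_j/b''(\vartheta_j)$, so

$$
\Delta_\ell(g)=\frac{\{\sum_j\chi_jr(\vartheta_j)\}^2}{3\sum_j\chi_j^2/b''(\vartheta_j)}. \tag{22}
$$

For $g=V\beta^\circ$ we have $r(\vartheta)=(\vartheta-\bar\vartheta)/b''(\vartheta)$, where $\bar\vartheta$ is the mean of the three values.

The function $b''$ is unbounded. Otherwise the response would be sub-Gaussian, unimodality would give $h(y)\le Ce^{-cy^2}$, and (4) would hold. We may therefore fix $\vartheta_1,\vartheta_2$ with $b''(\vartheta_1)\ne b''(\vartheta_2)$, and let $|\vartheta_3|\to\infty$ with $b''(\vartheta_3)\ge1$. Take

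$$
\chi=(\vartheta_2-\vartheta_3,\ \vartheta_3-\vartheta_1,\ \vartheta_1-\vartheta_2)/\vartheta_3.
$$

The denominator of (22) stays bounded, while

$$
\sum_j\chi_jr(\vartheta_j)=\frac{\vartheta_3}3\left\{\frac1{b''(\vartheta_1)}-\frac1{b''(\vartheta_2)}\right\}+O(1).
$$

Hence $\Delta_\ell(V\beta^\circ)\to\infty$, and one sufficiently distant $\vartheta_3$ gives the required design. Together with (20), this proves the main result.

**Theorem 2.** *Let $\delta=n$. The PEP prior (3) is consistent for the family (1) if and only if (4) holds. If (4) fails and $\Theta\ne\mathbb R$, then (20) holds whenever the constant model is true. If (4) fails and $\Theta=\mathbb R$, there are a three-point design, a true parameter and a model $M_\ell\supsetneq M_T$ for which $BF_{\ell T}^{PEP}\to\infty$ in probability along a subsequence.*

When (4) holds, the penalty per parameter is $\log(1/v)=2\log(n/w_n)+O(1)$. It agrees with the BIC penalty up to $O(1)$ exactly when $w_n\asymp\sqrt n$, as for the normal family. It is $2\log n+O(1)$ for binomial responses, and $(2-2/a)\log n+O(1)$ for $h(y)=\exp(-|y|^a)$ with $a\ge4/3$.

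**The Poisson family.** Put $\varepsilon=1/\log\delta$. At $y=\lfloor t\delta\varepsilon\rfloor$, the weight $(e^{\theta y}/y!)^{1/\delta}$ tends to $e^{-t}$ by Stirling's formula. The inequality $a^y/y!\le e^a$, with $a=\delta\varepsilon e^\theta$, bounds this weight by $\exp\{\varepsilon e^\theta-y\log(\delta\varepsilon)/\delta\}$. Dominated convergence gives, uniformly for bounded $\theta$,

$$
\kappa(\theta)=\log(\delta\varepsilon)+o(1),\qquad\kappa'(\theta)\sim\varepsilon,\qquad\kappa''(\theta)\sim\varepsilon^2. \tag{23}
$$

Summing the geometric bound gives, uniformly over all $\theta$,

$$
\kappa(\theta)\le\log(\delta\varepsilon)+\varepsilon e^\theta+o(1). \tag{24}
$$

Substituting $v\sim\varepsilon^2$ in Theorem 1 shows that no power parameter of polynomial size restores consistency.

**Corollary 1.** *In Poisson regression, for $M_\ell\supseteq M_T$,*

$$
\frac{\log^4\delta}{n}\,\log BF_{\ell T}^{PEP}\longrightarrow\frac18\,\Delta_\ell(V\beta^\circ)\qquad\text{in probability}.
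$$

*Under fixed positive prior model probabilities, every covariate with a nonzero coordinate in $I^{-1}V\beta^\circ$, active or not, has posterior inclusion probability tending to one.*

## 4. The CR-PEP and DR-PEP Bayes factors

In this section $\delta=n$. The response is either Poisson, with $b(\theta)=e^\theta$, or binomial with $N$ trials, with $b(\theta)=N\log(1+e^\theta)$. The baseline prior $\pi_\ell^N$ is either flat or the Jeffreys prior $|n^{-1}\sum_ib''(\theta_i)x_{i\ell}x_{i\ell}^T|^{1/2}$, where $x_{i\ell}$ is the restriction of $x_i$ to $M_\ell$.

Let $\bar b(\beta)=n^{-1}\sum_ib(\theta_i)$, and let $S_0=n^{-1}\sum_iy_i^*$ be the first coordinate of $S$. The posterior based on the unnormalized power likelihood is

$$
q_\ell(\beta\mid S)=\pi_\ell^N(\beta)\exp\{\beta^TS-\bar b(\beta)\}/Z_\ell(S),
$$

where $Z_\ell(S)$ is the normalizing constant. The CR-PEP prior averages $q_\ell$ over $\int\prod_if(y_i^*\mid\alpha)\,\pi_0^N(\alpha)\,d\alpha$. The DR-PEP prior uses $f^{1/n}$ in place of $f$ in this measure, up to a factor common to all models (Fouskakis, Ntzoufras and Perrakis, 2018, Definitions 2.1 and 2.2). Write $\tilde E_\alpha$ for expectation when the $y_i^*$ are independent with density $f(\cdot\mid\alpha)$. Using (5), the two priors are

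$$
\pi_\ell^{CR}(\beta)=\int\tilde E_\alpha\{q_\ell(\beta\mid S)\}\,\pi_0^N(\alpha)\,d\alpha,\qquad \pi_\ell^{DR}(\beta)=\pi_\ell^N(\beta)\,e^{K(\beta)-\bar b(\beta)}\,E_\beta\left\{\frac{Z_0(S)}{Z_\ell(S)}\right\}. \tag{25}
$$

In both families $b$ is positive and increasing, $b(\theta+t)\le e^tb(\theta)$ for $t\ge0$, and $|b'''|\le b''\le b$. Hence $\log\pi_\ell^N$ is Lipschitz uniformly in $n$, with $\pi_\ell^N(0)\asymp1$ and $\pi_\ell^N\le C(1+\bar b)^{d_\ell/2}$. We also have $\bar b(\beta^\circ+u)\le A(u)+C(1+|u|)$.

The bounds on $A$, applied with $\beta^\circ=0$, show that $\beta^TS-\bar b(\beta)\le C-c\{|\beta|+\bar b(\beta)\}$ when $S$ is close enough to $b'(0)\bar x$. Thus

$$
Z_\ell(S)\le C\qquad\text{for }|S-b'(0)\bar x|\le c. \tag{26}
$$

**The CR-PEP prior.** For $\alpha$ in a small fixed neighborhood of zero, Chebyshev's inequality shows that the event in (26) has probability at least $1/2$. Hence $\pi_\ell^{CR}\ge c$ on bounded sets.

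For an upper bound, note that for any measurable $\mathcal U\subset M_\ell$,

$$
\frac1{q_\ell(\beta\mid S)}\ge\int_{\mathcal U}\exp\{u^TS-\bar b(\beta+u)\}\,\frac{\pi_\ell^N(\beta+u)}{\pi_\ell^N(\beta)}\,du.
$$

Let $\mathcal U_0$ be a fixed ball about zero on which $\max_i|x_i^Tu|\le1$. Since $y_i^*\ge0$, the choice $\mathcal U=2\mathbf e_0+\mathcal U_0$ gives

$$
q_\ell(\beta\mid S)\le Ce^{C\bar b(\beta)}e^{-S_0}. \tag{27}
$$

For the flat baseline we also take $u=-t\mathbf e_0+u'$, with $t>0$ and $u'\in\mathcal U_0$ having zero intercept. Then $u^TS\ge-(t+1)S_0$, so $q_\ell\le Ce^{C\bar b(\beta)}S_0e^{S_0}$. Combined with (27), this gives

$$
q_\ell(\beta\mid S)\le Ce^{C\bar b(\beta)}S_0. \tag{28}
$$

We now integrate over $\alpha$. On $\alpha<0$ with the Jeffreys baseline, we use (27) and the integrability of $(b'')^{1/2}$. With the flat baseline, we use (28) and the integrability of $\tilde E_\alpha S_0=b'(\alpha)$. On $\alpha>0$, the binomial case follows from the symmetry $y\mapsto N-y$, $\beta\mapsto-\beta$. In the Poisson case we use (27) and Jensen's inequality, which gives $\tilde E_\alpha e^{-S_0}\le\exp\{-(1-e^{-1})e^\alpha\}$. In every case,

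$$
\log\pi_\ell^{CR}(\beta)\le C\{1+|\beta|+\bar b(\beta)\}.
$$

Lemma 2 therefore applies with $a_n=\psi_n=\lambda_n=0$ and $\rho_n=1$.

**The binomial DR-PEP prior.** Here $0\le\kappa'\le N/n$, so $|K(\beta)-K(0)|\le C|\beta|$. The vector $S$ is bounded, so every $Z_\ell(S)$ is at least $c$.

Moreover, $Z_0/Z_\ell\le C$. For the Jeffreys baseline this holds because $Z_0\le\int(b'')^{1/2}<\infty$. For the flat baseline it holds because moving the slopes within $\mathcal U_0$ changes $\beta^TS-\bar b(\beta)$ by at most $2N$.

For bounded $\beta$, the laws of the $y_i^*$ under (5) converge uniformly to the uniform law on $\{0,\dots,N\}$, whose mean is $b'(0)$. Thus (26) gives $E_\beta(Z_0/Z_\ell)\ge c$ on bounded sets. By (25), Lemma 2 applies with $a_n=K(0)$, $\psi_n=\lambda_n=0$ and $\rho_n=1$.

**The Poisson DR-PEP prior.** Within $M_\ell$, write $\beta=(\alpha,\gamma)$, $S=(S_0,S_1)$ and $x_i=(1,\tilde x_i)$. Let $\mu=n^{-1}\sum_i\tilde x_i$ and $\Phi(\gamma)=n^{-1}\sum_i\exp(\tilde x_i^T\gamma)$. The baseline factorizes as $e^{k_\ell\alpha}\pi_\ell^N(0,\gamma)$, with $k_\ell=0$ for the flat prior and $k_\ell=d_\ell/2$ for the Jeffreys prior. Integrating out $\alpha$ gives $Z_0=\Gamma(S_0+k_0)$ and

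$$
Z_\ell(S)=\Gamma(S_0+k_\ell)\int e^{\gamma^TS_1}\,\Phi(\gamma)^{-S_0-k_\ell}\,\pi_\ell^N(0,\gamma)\,d\gamma. \tag{29}
$$

Since $|S_1|\le CS_0$, the integrand is at least $c$ for $|\gamma|\le1/(1+S_0)$. Thus $Z_0/Z_\ell\le C(1+S_0)^p$. As $S_0=n\bar z$, (13) gives

$$
E_\beta(Z_0/Z_\ell)\le n^Ce^{C|\beta|}\qquad\text{for all }\beta. \tag{30}
$$

For a lower bound, let $\beta$ be bounded and recall that $\varepsilon=1/\log n$. By (23) and Chebyshev's inequality, $S=n\kappa'(0)\bar x_n+O(n\varepsilon^2)$ with probability at least $1/2$. On this event $S_0\asymp n\varepsilon$ and $|S_1-S_0\mu|\le Cn\varepsilon^2$. Convexity gives $\log\Phi(\gamma)-\gamma^T\mu\ge c|\gamma|\min(|\gamma|,1)$. The logarithm of the integrand in (29) is therefore at most

$$
C+Cn\varepsilon^2|\gamma|-cn\varepsilon|\gamma|\min(|\gamma|,1).
$$

The integral is then at most $e^{Cn\varepsilon^3}$, and $\Gamma(S_0+k_\ell)/\Gamma(S_0+k_0)\le n^C$. Together with (25) and (30), this shows that

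$$
\log\pi_\ell^{DR}(\beta)=K(\beta)+O(n\varepsilon^3)\qquad\text{on bounded sets}.
$$

By (23), $K(\beta^\circ+u)=K(\beta^\circ)+n\varepsilon\bar x^Tu+o(n\varepsilon|u|)$ for $|u|\le1$. Property (b) follows with $a_n=K(\beta^\circ)$, $\psi_n=0$, $\lambda_n=\varepsilon$, $g=\bar x$ and $\rho_n=n\varepsilon^3$. By (23) and (24), $K(\beta)\le K(\beta^\circ)+o(n)\{1+\bar b(\beta)\}$ for all $\beta$. With (30), this gives property (a). Applying Lemma 2 in the three cases, we arrive at the following.

**Theorem 3.** *Let $\delta=n$, and let the baseline prior be flat or Jeffreys. In each case below, $BF_{\ell T}\le e^{-cn}$ with probability tending to one when $M_\ell\not\supseteq M_T$.*

*(i) The CR-PEP prior is consistent for binomial and Poisson regression, and the DR-PEP prior is consistent for binomial regression. In these cases, for $M_\ell\supseteq M_T$,*

$$
-2\log BF_{\ell T}=(d_\ell-d_T)\log n+O_P(1)=BIC_\ell-BIC_T+O_P(1).
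$$

*(ii) For the DR-PEP prior in Poisson regression and $M_\ell\supseteq M_T$,*

$$
\frac{\log^2n}{n}\,\log BF_{\ell T}^{DR}\longrightarrow\frac12\,\Delta_\ell(\bar x)\qquad\text{in probability}.
$$

*Under fixed positive prior model probabilities, the posterior probability of the true model thus tends to zero whenever $I^{-1}\bar x\notin M_T$.*

## 5. Illustration

Let $X_1$ take the values $-1,0,1$ equally often, and let $X_2=X_1^2$. Suppose the responses are Poisson with mean $\exp(\gamma X_1)$, where $\gamma\ne0$. We compare the full model $M_\ell$ with the true model, which omits $X_2$.

Formula (22) applies with $(\vartheta_1,\vartheta_2,\vartheta_3)=(-\gamma,0,\gamma)$ and $\chi=(1,-2,1)$. For the PEP prior $r(\vartheta)=\vartheta e^{-\vartheta}$, and for the DR-PEP prior $r(\vartheta)=e^{-\vartheta}$. With $\delta=n$ we obtain

$$
\begin{aligned}
\log BF_{\ell T}^{PEP}&=\left\{\frac{\gamma^2\sinh^2\gamma}{12(2+\cosh\gamma)}+o_P(1)\right\}\frac n{\log^4n},\\
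\log BF_{\ell T}^{DR}&=\left\{\frac{(\cosh\gamma-1)^2}{3(2+\cosh\gamma)}+o_P(1)\right\}\frac n{\log^2n},\\
\log BF_{\ell T}^{CR}&=-\tfrac12\log n+O_P(1).
\end{aligned}
$$

For every $\gamma\ne0$, the first two priors select the spurious quadratic term with posterior probability tending to one. In particular, the DR-PEP prior is inconsistent for Poisson regression. To first order, the factor $e^{K(\beta)}$ in (25) adds $1/\log n$ to every count, and the shifted means are no longer log-linear in $X_1$.

Common simulation designs hide this effect. Suppose that, under $Q$, each inactive covariate has a conditional mean that is affine in the active covariates. Its residual from that mean is orthogonal in $L^2(b''Q)$ to every function of the active covariates, including $r$. Hence $\Delta_\ell(V\beta^\circ)=\Delta_\ell(\bar x)=0$. This cancellation occurs for independent covariates, and the same calculation applies to jointly normal ones.

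## 6. Discussion

The agreement between the PEP Bayes factor and BIC found by Fouskakis and Ntzoufras (2016) depends on the tails of the normal density. In general, the normalized power likelihood carries information of order $w_n^2/n$. This is of order $1/n$ for binomial data, $1$ for normal data, $n/\log^2n$ for Poisson data and $n$ for gamma data. Variable selection is consistent exactly when this information is $o(\sqrt{n\log n})$, which is condition (4). Checking the constant model alone would miss the threshold. Under that model the Poisson PEP Bayes factors do tend to zero, with the penalty $2\log\log n$ of Hannan and Quinn (1979).

Of the three priors, only the CR-PEP prior is consistent for both binomial and Poisson regression. Our results assume a canonical link, known dispersion, a fixed number of bounded covariates and a nonrandom power parameter. When $\Delta_\ell=0$ and the true model is not constant, they do not determine the limit of the Poisson PEP or DR-PEP Bayes factor. Other links, and hyperpriors on $\delta$, remain to be studied.
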